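# On the Separability of Post-Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In post-nonlinear (PNL) independent component analysis, independent sources are mixed linearly and each mixture is then distorted by an unknown invertible function. The model is widely quoted as separable when at most one source is Gaussian. Zhang and Hyvärinen (2009) found triangular counterexamples and left the correct statement open. We supply one, for sources whose densities are twice continuously differentiable and positive on intervals. First, in every dimension, the distortions are identifiable up to affine maps among models in which each channel mixes at least two sources. No source distribution is exceptional. Second, an unconstrained separating system can still fail, even for non-Gaussian sources and a matrix without zero entries. For sources supported on the whole line, we show that in every dimension it fails in exactly two situations, involving a Gaussian pair or a log-gamma pair. For two sources on arbitrary intervals there are exactly two more.

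## 1 INTRODUCTION

Linear independent component analysis (ICA) rests on the Darmois–Skitovich theorem: if two linear forms in independent variables are independent, every variable that occurs in both is Gaussian. Consequently, if at most one source is Gaussian, an invertible linear map with independent outputs can only permute and rescale the sources (Comon, 1994). Nothing similar holds for general nonlinear mixtures (Hyvärinen & Pajunen, 1999). Between these cases lies the PNL mixture of Taleb and Jutten (1999),

$$x_i=f_i\Big(\sum_{j=1}^n A_{ij}s_j\Big),\qquad i=1,\dots,n, \tag{1}$$

where the sources $s_j$ are independent and the invertible $f_i$ represent sensor distortions. It is a standard example of an identifiable nonlinear ICA model (see, e.g., Buchholz et al., 2022).

The theory behind this reputation is incomplete. Taleb and Jutten (1999) considered densities that vanish somewhere. Babaie-Zadeh et al. (2002) and Theis and Gruber (2005) treated bounded sources through the shape of the support. Achard and Jutten (2005) reported the general result that is usually quoted, namely separability when at most one source is Gaussian. Later guarantees use additional structure, such as redundant channels (Lyu & Fu, 2022). Zhang and Hyvärinen (2009) observed that their non-identifiable two-variable causal models contradict the general result, and called for further investigation. Their matrices are triangular, so one might hope to save the result by requiring every channel to mix at least two sources.

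We show that it matters where this requirement is imposed. If it is imposed on both the true and the fitted model, the distortions are always identified up to affine maps (Theorem 10). PNL ICA is then exactly as identifiable as linear ICA. If it is imposed on the true model only, the quoted result is still false, and Theorem 12 gives a necessary and sufficient condition to replace it.

We start from the vanishing of the mixed derivatives of a log-density (Lin, 1998), as did Zhang and Hyvärinen. For a full matrix the resulting equation is no longer of the bilinear form that they solved. We prove that its solutions are analytic, continue them to the complex plane, and compare their singularities. The continuation strategy resembles that of Koenigs (1896) for metrics with several quadratic integrals. We also use classical devices for functional equations: smoothing by averaging, Abel's elimination, and Levi-Civita's argument (Aczél, 1966; Járai, 2005). For the link between independence-preserving planar maps and web geometry, see Gyotoku (2026).

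## 2 IDENTIFIABILITY

An invertible matrix is called *mixing* if each of its rows has at least two nonzero entries. This holds for a matrix if and only if it holds for its inverse. We assume the following throughout.

**A1.** $A$ is mixing.

**A2.** The sources are independent. The density of $s_j$ is positive and $C^2$ on an open interval $I_j$, possibly unbounded, and zero outside it.

**Notation.** Let $u=As$ and $W=A^{-1}$, with rows $w_j$. Let $\Omega=A(\prod_j I_j)$, and let $U_i$ be the range of the channel $u_i$. A separating system applies an invertible function to each $x_i$ and then an invertible matrix $V$. Its outputs are

$$t=Vv,\qquad v_i=h_i(u_i),$$

where $h_i$ is the composition of distortion and compensation. We call $(h,V)$ a *solution* if the outputs are independent and each $h_i$ is $C^3$ on $U_i$ with $h_i'\ne0$. Put $B=V^{-1}$ and $g_i=1/h_i'$. We freely make affine changes of individual variables.

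Since $\Omega$ is convex, $h(\Omega)$ is the interior of its closure. Hence $t$ ranges over an open box and also satisfies A2. Let $\varphi_j$ and $\psi_k$ be the log-densities of $s_j$ and $t_k$, and put $L=\sum_j\varphi_j(s_j)$ and $M=\sum_k\psi_k(t_k)$. Then

$$M=L+\sum_i\log|g_i(u_i)|+\text{const}. \tag{2}$$

Subscripts on $L$ denote derivatives $\partial_i=\partial/\partial u_i$. Let $X_j=\partial/\partial s_j=\sum_iA_{ij}\partial_i$ and $Y_k=\partial/\partial t_k=\sum_iB_{ik}g_i\partial_i$. Differentiating (2) gives

$$\psi_k'(t_k)=\sum_j(Y_ks_j)\,\varphi_j'(s_j)+\sum_iB_{ik}g_i', \tag{3}$$

and, for $k\ne m$,

$$\sum_{i,l}B_{ik}B_{lm}g_ig_lL_{il}+\sum_iB_{ik}B_{im}\,g_i(g_i'L_i+g_i'')=0. \tag{4}$$

**Definition 1** *An output is pure if it is a multiple of a single $v_i$. Channel $i$ is then exposed, and all channels that are not exposed are mixed. A channel is curved if $h_i$ is not affine. Source $j$ touches channel $i$ if $W_{ji}\neq0$, and output $k$ touches it if $V_{ki}\ne0$. A source and an output are shared if one is an affine function of the other.*

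In Lemmas 2–9 we assume that no exposed channel is independent of the remaining channels. This is automatic when $B$ is mixing. The first lemma uses the support, following Babaie-Zadeh et al. (2002). All proofs are in the Appendix.

**Lemma 2** *The map $h$ matches the facets of $\Omega$ with those facets of $h(\Omega)$ that belong to non-pure outputs. The source and output of matching facets touch the same channels, and for any two of these, $g_i/g_l$ is constant on the facet. If there are at least three such channels, their $h_i$ are affine on the projections of the facet. If there are two, a conjugacy $h_l(mu+c)=\tilde m h_i(u)+\tilde c$ holds there.*

A facet whose source touches a curved channel is called a *wall*.

**Lemma 3** *All $h_i$, and the log-densities of all unshared sources and outputs, are real-analytic. At a wall placed at $s_j=t_k=0$, the functions $\varphi_j-a_j\log|s_j|$ and $\psi_k-a_j\log|t_k|$ are analytic at $0$, for some $a_j>-1$.*

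In particular, each wall joins exactly two channels, and both are curved. From now on we subtract the shared $\varphi_j$ from both $L$ and $M$. This preserves (2)–(4) and makes every term analytic.

**Definition 4** *Fix a curved mixed channel $i$. Write $u,v,h,g$ for $u_i,v_i,h_i,g_i$, write $y$ for the other channels, and move a point of $\Omega$ to the origin. Let $\mathcal F$ be the span of the constants and the functions $\partial_y^\alpha L(u,0)$ with $\alpha\ne0$. The rank of the channel is $\dim\mathcal F-1$.*

By (2), the same construction applied to $M$ gives the same space, written in the variable $v$. Lemmas 5–8 concern a curved mixed channel. They also hold with the roles of sources and outputs exchanged.

**Lemma 5** *(i) If source $j$ touches the channel, $\varphi_j'$ extends meromorphically to $\mathbb C$. For finite rank it is an exponential polynomial. For infinite rank, $g$ satisfies a quadratic equation with coefficients meromorphic on $\mathbb C$.*

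*(ii) Let the rank be positive, and continue $h$ along an arc towards its endpoint $u^*$. Then either $h$ extends holomorphically to $u^*$ with $h'(u^*)\neq0$, or $h\to\infty$. In the second case we say that $h$ escapes.*

**Lemma 6** *Let the rank be infinite. The local biholomorphisms of the $u$-plane that preserve every function in $\mathcal F$ form a discrete group $\Gamma$ of maps $u\mapsto\pm u+c$. Define $\tilde\Gamma$ likewise for $v$. The compactifications of $\mathbb C/\Gamma$ and $\mathbb C/\tilde\Gamma$ can be identified so that the quotient maps satisfy $\xi(u)=\tilde\xi(h(u))$. The sets of values omitted by $\xi$ and $\tilde\xi$ differ.*

**Lemma 7** *Let the rank be finite and positive. (i) If $h$ escapes along a segment, then $h(u)=c\log(u-u^*)+c'+o(1)$. (ii) $h$ does not extend to an analytic diffeomorphism of $\mathbb R$.*

**Lemma 8** *Suppose that $h$ extends to an analytic diffeomorphism of $\mathbb R$. Then $g=\alpha+\beta\cos\omega(u-u_0)$ with $\alpha\beta\omega\ne0$. For each source touching the channel, $\varphi_j'$ has period $2\pi W_{ji}/\omega$, and so $I_j\neq\mathbb R$. For generic $y$, the residues of $L_i(\cdot,y)$ in a period strip sum to $-2$.*

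The walls divide the curved channels into connected components. For a component $C$, let $J$ be the set of sources with a wall in $C$. Their rows are linearly independent and connect $C$, so $|J|$ is $|C|-1$ or $|C|$. In the second case $u_C$ is an invertible linear image of $s_J$, and we call $C$ *closed*.

**Lemma 9** *(i) If all channels of $C$ are mixed, no $h_i$ with $i\in C$ extends to an analytic diffeomorphism of $\mathbb R$.*

*(ii) If $C$ is closed, then after affine changes $h_i=\log$, $I_j=(0,\infty)$ and $A_{ij}\ge0$ for all $i\in C$ and $j\in J$.*

*(iii) If $C$ is not closed, then $U_i=\mathbb R$ for all $i\in C$.*

These lemmas lead to the first main result.

**Theorem 10** *Under A1 and A2, if $(h,V)$ is a solution and $V$ is mixing, then every $h_i$ is affine.*

The theorem needs no condition on moments, tails or Gaussianity, and it excludes no mixing matrix. Applying it to $h_i=\tilde f_i^{-1}\circ f_i$ and then using linear ICA gives the following.

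**Corollary 11** *Let $(f,A,s)$ and $(\tilde f,\tilde A,\tilde s)$ be two models of the form (1) that satisfy A1 and A2, with distortions that are $C^3$ diffeomorphisms onto their images. If they give the same distribution of $x$, then each $\tilde f_i^{-1}\circ f_i$ is affine. If moreover at most one source is Gaussian, then $A$ and $\tilde A$ agree up to scaling of rows and columns and permutation of columns.*

## 3 SEPARABILITY

Separation algorithms normally place no constraint on $V$. We call the mixture *separable* if, for every solution, the outputs are the sources up to order, scale and shift.

Table 1: Situations in which a PNL mixture is not separable. The $G$'s are gamma variables with unit scale and arbitrary shapes, $c\neq0$, and equalities between variables hold up to additive constants.

| | $n$ | Sources | Matrix |
|---|---|---|---|
| I | any | two are Gaussian | any |
| II | any | $A_{ij}s_j=c\log G_j$ and $A_{im}s_m=-c\log G_m$, for some $i$ and $j\ne m$ | row $i$ of $A$ and column $i$ of $W$ vanish outside positions $j,m$, and $A_{ij}W_{ji}\notin(0,1)$ |
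| III | 2 | $A_{i1}s_1=cG_1$ and $A_{i2}s_2=cG_2$, for some $i$ | $A_{11}A_{12}A_{21}A_{22}>0$ |
| IV | 2 | Gaussians with variances $\sigma_1^2,\sigma_2^2$, exactly one of which is then conditioned to a half-line | $A_{11}A_{21}\sigma_1^2+A_{12}A_{22}\sigma_2^2=0$ |

**Theorem 12** *Assume A1 and A2.*

*(i) Suppose that $I_j=\mathbb R$ whenever $w_j$ has exactly two nonzero entries. Then the mixture is separable if and only if neither I nor II holds.*

*(ii) For $n=2$ and arbitrary intervals, the mixture is separable if and only if none of I–IV holds.*

Log-gamma densities are the log-mix-lin-exp densities of Zhang and Hyvärinen (2009). The following immediate consequence is easy to check in practice.

**Corollary 13** *Assume A1 and A2, with at most one Gaussian source. The mixture is separable if all $I_j=\mathbb R$ and at most one source is an affine image of a log-gamma variable. It is also separable, for arbitrary intervals, if $n\ge3$ and $A^{-1}$ has no zero entry.*

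## 4 EXAMPLES

We now construct the spurious solutions, which proves that each situation in Table 1 is non-separable. Situation I is the familiar Gaussian rotation. For II and III we use the independence of $G_1+G_2$ and $G_1/G_2$ for independent gamma variables with a common scale (see Lukacs, 1955).

### 4.1 ON SITUATION II IN TABLE 1

Normalize $c=1$ and put $p=A_{ij}W_{ji}$. Then $\log G_j=pu_i+z$ and $\log G_m=(p-1)u_i+z$, where $z$ is affine in the other channels. Let

$$h_i(u)=\log\big(e^{pu}+e^{(p-1)u}\big).$$

Its derivative never vanishes, because $p\notin(0,1)$. Leave the other channels unchanged. The outputs $h_i(u_i)$ and $h_i(u_i)+z=\log(G_j+G_m)$ are independent. The remaining sources do not touch channel $i$ and serve as the other outputs.

For instance, take $s_j=\log G_j$, $u_1=s_1-s_2$ and $u_2=2s_1-s_2$. Then

$$t_1=\log(e^{-u_1}+e^{-2u_1}),\qquad t_2=t_1+u_2$$

are independent, and each depends on both sources. Here $A$ has no zero entry, the densities are non-Gaussian, analytic and everywhere positive, and $h_1$ is an analytic diffeomorphism of $\mathbb R$. This fully mixed pair also satisfies a PNL causal model $x_1\to x_2$ exactly, with disturbance $t_2$.

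### 4.2 ON SITUATIONS III AND IV IN TABLE 1

In III we may take $u_1=G_1+G_2$ and $u_2=\alpha G_1+\beta G_2$ with $\alpha,\beta>0$. Then $\log u_1$ and $\log u_2-\log u_1$ are independent.

In IV, after affine changes, $(u_1,u_2)$ is a pair of independent Gaussians conditioned on $u_2>u_1$. Let $\bar F$ be the survival function of the second Gaussian, and take $h_1=h_2=-\log\bar F$. Given $u_1$, the difference $v_2-v_1$ is standard exponential, so it is independent of $v_1$. This is the mechanism behind Rényi's (1953) representation of order statistics.

## 5 CONCLUSION

Among models in which every channel mixes at least two sources, unknown sensor distortions create no ambiguity beyond affine changes. A separating system can go wrong nonlinearly only by returning a function of a single sensor as one of its outputs. Table 1 says exactly when separation fails under the conditions of Theorem 12.

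Two cases are not settled here. For $n\ge3$, we have not listed the spurious solutions when a source with a finite endpoint has a two-entry row in $A^{-1}$, although Theorem 10 does cover that case. We have also not treated densities with kinks or interior zeros.

## APPENDIX: PROOFS

**Proof of Lemma 2:** Take a point in the relative interior of a facet $\{s_j=c\}$. Each $u_i$ involves a source other than $s_j$, so $u_i\in U_i$ and $h$ is a diffeomorphism near the point. The boundary of the polyhedron $h(\Omega)$ is therefore smooth at the image point. Hence the facet maps into a single facet $\{t_k=c'\}$. The argument runs backwards when $t_k$ is not pure.

On the facet $ds_j\parallel dt_k$, that is, $(W_{ji})_i\propto(V_{ki}h_i')_i$. This gives the claims, since with three or more channels any two of them vary independently on the facet. ∎

**Proof of Lemma 3:** Say that $s_j$ is shared on a box if $ds_j\parallel dt_k$ there for some $k$. Since $w_j$ has at least two nonzero entries, $h_i$ is then affine on the box for every channel that $s_j$ touches, and $\varphi_j$ cancels from (4). The highest derivatives enter (4) as follows.

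- The coefficient of $\varphi_j''$ is $(Y_ks_j)(Y_ms_j)$.
- For mixed $i$, the coefficient of $g_i''$ is nonzero for some $k\ne m$.
- For exposed $i$, with pure output $t_k$, the function $g_i$ occurs only undifferentiated, with coefficient $T_m=B_{ik}Y_mL_i$. All $T_m$ vanish exactly where $L_{il}=0$ for every $l\ne i$. We call the channel *idle* at such points.

*Step 1: analyticity on a dense open set.* Every open subset of $\Omega$ contains a box on which each exposed channel is either idle throughout or has some $T_m\ne0$ throughout. An idle $g_i$ cancels from (4), and during this step we replace it by $e^{u_i}$. Shrink the box so that each $g_i$ is constant or has no critical point, and each source is shared or has some $(Y_ks_j)(Y_ms_j)\ne0$ throughout. The replacement creates no new shared source.

Let $F_1,\dots,F_N$ be the unshared $\varphi_j$ together with the $g_i$ that are neither constant nor replaced. They are functions of pairwise non-proportional linear forms $\ell_a$. For each $a$, one equation (4) can be solved for the highest derivative of $F_a$ that it contains.

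Suppose all $F_a$ are $C^r$, with $r\ge2$. Unless $F_a$ is an exposed $g_i$, we have

$$F_a''(\ell_a)=c_0+\sum_{b\ne a}c_b\,F_b''(\ell_b)$$

with $C^{r-1}$ coefficients. Integrate against a smooth bump along a direction in which only $\ell_a$ is constant, and use $\ell_b$ as the integration variable in the $b$-th term. The result is $C^{r-1}$, so $F_a\in C^{r+1}$. For an exposed $g_i$, average its linear equation in the same way. The nonconstant terms of the coefficients become convolutions of a $C^r$ function with a $C^{r-1}$ function, so $g_i\in C^{2r-1}\subset C^{r+1}$. By induction all $F_a$ are smooth.

For each $b\neq a$ choose a constant vector field $D_b$ with $D_b\ell_b=0\ne D_b\ell_a$. Apply $\prod_{b\ne a}D_b^3$ to the equation for $F_a$, followed by $\partial_i^2$ if $F_a$ is an exposed $g_i$. This expresses $F_a^{(3N-1)}$ as an analytic function of $u$ and of lower-order derivatives of $F_1,\dots,F_N$. Along a generic line these identities form an analytic system of ODEs. So all $F_a$ are analytic.

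*Step 2: analyticity of $h_i$.* Fix $c\in U_i$, and suppose that $h_i$ is not affine near $c$. The sources touching $i$ are unshared wherever $h_i''\neq0$, and such points accumulate on the slice $\{u_i=c\}$. Each of these sources is nonconstant on the slice. By Step 1, their $\varphi_j$ are therefore all analytic at the points of a dense open subset of the slice.

If $i$ is mixed, restrict (4) to the line through such a point in the direction $u_i$. This is an analytic ODE for $g_i$. If $i$ is exposed and not idle on the whole slice, we get an analytic formula for $g_i$ in the same way.

In the remaining case $V_{mi}\psi_m''=0$ for every non-pure output. Some non-pure output touches $i$, because the channel is not independent of the rest. Its log-density is affine, so its interval has a finite endpoint. The corresponding facet meets $\{u_i=c\}$, and Lemma 2 conjugates $h_i$ near $c$ to some $h_l$. Channel $l$ is mixed, since otherwise that output would be a combination of two pure ones. So $h_i$ is analytic at $c$.

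*Step 3: the densities.* Sharing is now a global property. Subtract the shared $\varphi_j$ from $L$ and $M$. For unshared $s_j$, rewrite (3) as

$$\varphi_j'(s_j)=\frac{\psi_k'(t_k)-R_k}{Y_ks_j}, \tag{5}$$

where $R_k$ collects the other terms. At least two $k$ have $Y_ks_j\not\equiv0$. At any given point we can therefore choose one of them for which $(s_j,t_k)$ is part of a coordinate system.

Given $c\in I_j$, Step 1 provides a point with $s_j=c$ at which all $R_k$ are analytic. Reading (3) at a nearby value of $s_j$ where $\varphi_j$ is analytic shows that $\psi_k$ is analytic at our point. By (5), $\varphi_j'$ is meromorphic at $c$. It is continuous, hence analytic. Then (2) gives the analyticity of the $\psi_k$.

At a wall, normalize $s_j=u_i-u_l$ and $h_i=h_l=h$, so that the matching output is $v_i-v_l$. For another output $k$ with $B_{ik}\ne0$ we have $Y_ks_j=B_{ik}(g(u_i)-g(u_l))$. This vanishes to first order at generic points of the wall. By (5), $\varphi_j'$ has at most a simple pole at $0$, and integrability gives $a_j>-1$ for its residue. The ratio $(v_i-v_l)/(u_i-u_l)$ is analytic and nonzero, so (2) gives the claim for the output. ∎

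In the next four proofs, pure outputs contribute only analytic functions of $y$. The arguments are therefore symmetric in sources and outputs. We write $s_j=W_{ji}u+w_j'\cdot y$, where $w_j'\neq0$.

**Proof of Lemma 5:** (i) On a generic line $y=\tau e$ we have

$$\partial_\tau L=\sum_jF_j(\tau+\alpha_ju)+F_0(\tau). \tag{6}$$

The sum is over the sources touching $i$, each $F_j$ is a rescaled $\varphi_j'$, and the $\alpha_j$ are real, nonzero and distinct. For finite rank, (6) is a finite sum of products of a function of $u$ and a function of $\tau$. Applying operators $\partial_u-\alpha\partial_\tau$ isolates a derivative of $F_j$. Its translates span a finite-dimensional space, so it satisfies a linear ODE with constant coefficients and is an exponential polynomial.

Now let the rank be infinite. Let $r_j$ be the radius of the largest disc about $0$ on which $\varphi_j'$ is meromorphic, and put $\rho=\min_j r_j/|W_{ji}|$ over the sources touching $i$. For $B_{ik}B_{im}\neq0$, equation (4) has the form

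$$g^2L_{ii}+gg'L_i+gg''+gT+S=0,$$

where $T$ and $S$ do not contain $g$. Choose $\alpha,\beta\ne0$ such that $\partial_y^\alpha L_i(\cdot,0)$ and $\partial_y^\beta L_i(\cdot,0)$ have nonzero Wronskian. Apply $\partial_y^\alpha$ and $\partial_y^\beta$ at $y=0$ and eliminate $gg'$. This gives a quadratic equation for $g$ whose coefficients are meromorphic in $|u|<\rho$, with the Wronskian as leading coefficient. Outside a discrete set $E$, the function $g$ thus continues along every path in this disc, and stays finite and nonzero.

Suppose $\rho<\infty$. For small $\varepsilon$, consider the region where $|u|<\rho$, $|y|<\varepsilon$ and $|s_j|<r_j$ for all sources touching $i$. Its fibres over the $u$-disc are convex and contain $y=0$. So the equations (4) hold on this region for every branch of $g$.

Since $w_j'\neq0$, there is a point with $|u|<\rho$, $|y|<\varepsilon$ and some $|s_j|>r_j$. Perturb it so that the largest ratio $|s_j|/r_j$ is attained by only one $j$, and scale it down until that ratio is $1$. Multiplying the point by a unit complex number puts $s_j$ at any prescribed $c$ on its circle. A small move within $\{s_j=c\}$ avoids $E$ and the poles of the other sources.

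Choose $k$ as in (5), and take a small polydisc in coordinates that include $s_j$ and $t_k$. Where $|s_j|<r_j$, the right side of (3) is annihilated by all $Y_m$ with $m\ne k$. It is therefore a function of $t_k$ alone, holomorphic on the whole $t_k$-disc. Formula (5) now extends $\varphi_j'$ meromorphically across $c$. As $c$ was arbitrary, this contradicts the choice of $r_j$. Hence $\rho=\infty$.

(ii) Write a nonconstant element of $\mathcal F$ as $F(u)=\tilde F(v)$, with both sides meromorphic on $\mathbb C$. Along the arc $\tilde F(v)$ converges, so the connected cluster set of $v$ in the Riemann sphere is a single point $v^*$. Suppose it is finite. Every source and output touching $i$ moves with $y$, so we can choose $y$ such that $L_i$ has no pole at $u^*$ and $\partial_vM$ has none at $v^*$. By (2), $h'=Ce^{L-M}$ for local primitives $L$ and $M$. This ODE is holomorphic near $(u^*,v^*)$ with nonvanishing right side, which proves the claim. ∎

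**Proof of Lemma 6:** We first recall Abel's elimination. Suppose $\sum_aF_a(\tau+\theta_a(u))=0$, where no two $\theta_a$ differ by a constant. Then every $F_a$ is an exponential polynomial. Indeed, given a relation $\sum_aP_a(u,\partial_\tau)F_a=0$, apply

$$P_b\,(\partial_u-\theta_b'\partial_\tau)-(\partial_uP_b).$$

This removes $F_b$. It multiplies the leading coefficient of each other $P_a$ by that of $P_b$ and by $\theta_a'-\theta_b'$. Repeating, and then fixing a generic $u$, leaves a nontrivial ODE with constant coefficients for a single $F_a$.

If $\sigma$ preserves every function in $\mathcal F$, then (6) gives

$$\sum_j\big[F_j(\tau+\alpha_ju)-F_j(\tau+\alpha_j\sigma(u))\big]=0.$$

Unless $\sigma'$ is a real constant, elimination makes the rank finite. A nonconstant meromorphic function is not invariant under a contraction, so $\sigma'=\pm1$. Such a function also forces $\Gamma$ to be discrete.

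By Lemma 5, $h$ continues along all paths outside a discrete set $E$. Two branches differ by an element of $\tilde\Gamma$, so $H=\tilde\xi\circ h$ is single-valued. Branches of $h$ transport local symmetries in both directions. Hence $H(u)=H(u')$ if and only if $\xi(u)=\xi(u')$. So $H$ descends to an injective holomorphic map on $\mathbb C/\Gamma$ minus a discrete set. An injective holomorphic map into a compact Riemann surface extends over isolated punctures, and we obtain an isomorphism of the compactifications.

Each value of $\tilde\xi$ has a neighbourhood whose preimage has bounded components. So $h$ can escape at $u^*$ only if $\tilde\xi$ omits $\xi(u^*)$. If the omitted sets were equal, Lemma 5(ii) would make both $h$ and $h^{-1}$ entire, and $h$ would be affine. ∎

**Proof of Lemma 7:** Group the exponential terms of $M$ by their frequency in the other channels. A nonzero frequency comes from at most two outputs, because the rows of $V$ are linearly independent. Consequently $\mathcal F$ is spanned by polynomials in $v$ and by families

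$$P^{(r)}(av)\,e^{av}+Q^{(r)}(bv)\,e^{bv},\qquad r=0,1,\dots$$

Here $P$ and $Q$ are polynomials, one of which may be zero, and $a\ne b$ are nonzero with real ratio. The complex conjugate of each family also occurs. The last nonzero member of a family is a *binomial* $\alpha e^{av}+\beta e^{bv}$, possibly with one term.

(i) Put $\zeta=u-u^*$. Every element of $\mathcal F$ is entire in $u$, so it converges along the segment. Hence $\mathcal F$ contains no nonconstant polynomial in $v$.

A binomial can converge along a path to infinity only if each of its terms tends to zero. Otherwise the path contains points tending to infinity with $\operatorname{Re}(av)$ bounded. Translate these points to the origin and pass to a subsequence. The binomials converge to a nonconstant binomial, and pieces of the path of diameter one converge to a continuum on which it is constant. This is impossible.

The dominant term of each binomial therefore satisfies $e^{av}\sim c\zeta^m$ for an integer $m\ge1$. This proves (i). It also shows that all dominant exponents have positive ratios. Since $\bar a$ is among them, they are real, and after a change of sign of $v$ they are positive.

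No family has two nonzero members. If its last member has two terms, the quotient of the last two members is asymptotic to a multiple of $\log\zeta$. If the last member is $e^{bv}$, the quotient is $bv+c+c'e^{(a-b)v}$, where $bv-m\log\zeta$ is holomorphic. Neither quotient is meromorphic in $\zeta$. Thus, when $h$ escapes along a segment, $\mathcal F$ is spanned by $1$ and binomials in $v$ with positive exponents.

(ii) Suppose that $h$ is a diffeomorphism of $\mathbb R$. Since $h$ is not affine, one of $h$ and $h^{-1}$ fails to continue along some ray, and so escapes. Say it is $h$. Orient $v$ as above, and orient $u$ so that $h$ increases.

Then $h^{-1}$ escapes too. Otherwise it is entire. Take a binomial $F\in\mathcal F$, and choose $\varepsilon$ so that the component of $\{u:|F|<\varepsilon\}$ containing $u^*$ is bounded. The image under $h^{-1}$ of a far left half-plane is connected, lies in $\{|F|<\varepsilon\}$, and contains points near $u^*$. It also contains a real half-line, a contradiction.

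So the elements of $\mathcal F$ that vanish at $-\infty$ are spanned by binomials with positive exponents, in $u$ as well as in $v$. Cancelling the leading terms of two binomials leaves a binomial. Hence the element of fastest decay, which is unique up to a factor, is a binomial in both variables. After affine changes,

$$e^u(1+\beta e^{\delta u})=e^v(1+\tilde\beta e^{\tilde\delta v})=:e^w$$

near $-\infty$, with $\delta,\tilde\delta>0$.

If $\beta=0$, then $u=w$. Otherwise put $Z=-\beta e^{\delta u}$ and $z=-\beta e^{\delta w}$, so that $Z=z(1-Z)^{-\delta}$. The power series $Z(z)$ has positive coefficients. Its radius is $r=\delta^\delta/(1+\delta)^{1+\delta}$, and $Z(r)=1/(1+\delta)$ is the only critical point of $Z(1-Z)^\delta$ in the unit disc. Elsewhere on $|z|\le r$ we have $|Z|<1/(1+\delta)$. So $u(w)=w-\log(1-Z)$ is holomorphic in a left half-plane and continuous up to its boundary. It is singular there exactly where $-\beta e^{\delta w}=r$.

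The same description holds for $v(w)$. By Lemma 5(ii), at a boundary point of the smaller half-plane, $u(w)$ is singular if and only if $v(w)$ is. The two singular sets therefore coincide. Either both are empty, or their spacing and position give $\delta=\tilde\delta$ and $\beta=\tilde\beta$. In both cases $u=v$, a contradiction. ∎

**Proof of Lemma 8:** We use the following observation twice.

(∗) If $\sum_jW_{jl}D_j(s_j)=0$ for all $l\ne i$, then $D_j=\kappa A_{ij}$ for a constant $\kappa$.

Indeed, this holds with some function $\kappa$. Row $i$ of $A$ has two nonzero entries, so $\kappa$ is a function of each of two different sources alone.

*Rank zero.* Applying (∗) to $D_j=W_{ji}\varphi_j''$ shows that $L_i=\kappa u+\lambda$, and that $\varphi_j''$ is constant for the sources touching $i$. Similarly $\partial_vM=\tilde\kappa v+\tilde\lambda$. By (2),

$$L_i=h'\,\partial_vM+h''/h'. \tag{7}$$

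So $h$ carries the measure $e^{\kappa u^2/2+\lambda u}du$ on $\mathbb R$ to a multiple of the analogous measure in $v$. If $\kappa<0$ or $\tilde\kappa<0$, both measures are Gaussian and $h$ is affine. If $\kappa=\tilde\kappa=0$, integration again shows that $h$ is affine.

Suppose then, by symmetry, that $\kappa=\sum_jW_{ji}^2\varphi_j''>0$. Some source touching $i$ has $\varphi_j''>0$, so its interval is bounded. Its two parallel walls give $h(u+T)=c\,h(u)+\tilde T$ with $T\ne0$. Here $c=1$, because $h$ maps onto $\mathbb R$ and a translation has no fixed point. Taking differences in (7) gives $\kappa T=\tilde\kappa\tilde Th'$, so $h$ is affine once more.

*Infinite rank.* By Lemma 7 this is the only remaining case. The group $\Gamma$ is invariant under complex conjugation. If it contains no real translation, then up to a Möbius map $\xi$ is one of

$$u,\qquad(u-c)^2,\qquad e^{\omega u},\qquad\cosh\omega(u-c),\qquad\omega\in\mathbb R. \tag{8}$$

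In each case its omitted values are its limits at the ends of the real line. If $\Gamma$ contains a real translation, $\xi$ has no such limits. Since $h$ matches the ends of the real line and the omitted sets differ, both groups contain real translations.

Some value is omitted, so the common compactification is a sphere. Each of $\xi,\tilde\xi$ is then of type $e^{\mathrm i\omega u}$, $\cos\omega(u-c)$ or $\wp(u-c)$. These types have $0,2,4$ branch values and $2,1,0$ omitted values, respectively. By Lemma 5(ii), a branch value of one map is a branch value or an omitted value of the other. So $\wp$ could only be paired with $\wp$, and then nothing would be omitted.

For the cosine type $c$ is real, so both branch values are attained on the real line. The other map is then of cosine type with the same branch values. This gives $\tan\frac{\tilde\omega}2(v-\tilde c)=k\tan\frac\omega2(u-c)$.

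In both remaining cases $e^{\mathrm i\tilde\omega v}$ is a Möbius function of $e^{\mathrm i\omega u}$ that preserves the unit circle. Differentiating gives the stated form of $g$.

Put $T=2\pi/\omega$, so that $h(u+T)=h(u)+\tilde T$. The functions $L_l$ with $l\ne i$ are $T$-periodic in $u$. By (∗),

$$\varphi_j'(s_j+W_{ji}T)-\varphi_j'(s_j)=\kappa A_{ij},$$

and $L_i$ increases by $\kappa$ over a period. Likewise $\partial_vM$ increases by a constant $\tilde\kappa$. By (7), $\kappa=\tilde\kappa h'$, so $\kappa=0$. Thus $\varphi_j'$ is periodic for each source touching $i$, and $e^{\varphi_j}$ cannot be integrable on $\mathbb R$.

As $\operatorname{Im}u\to\pm\infty$ in a period strip, $v$ has a finite limit, $h'\to0$ and $h''/h'\to\pm\mathrm i\omega$. By (7), $L_i\to\pm\mathrm i\omega$ for generic $y$. Integrating around the strip gives the residue sum $-2\mathrm i\omega T/(2\pi\mathrm i)=-2$. ∎

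**Proof of Lemma 9:** (i) Suppose that one $h_i$ extends. By Lemma 2 all of them do, and by Lemma 8 every source touching $C$ lies in $J$. For such a source, normalize $s_j=u_i-u_l$ and $h_i=h_l$, with a wall at $s_j=0$.

Since $g$ is entire, (4) holds for all complex $u_i$. If $\varphi_j'$ has a pole at $c$, all the coefficients $(Y_ks_j)(Y_ms_j)$ must vanish on $\{s_j=c\}$. Then $ds_j$ is parallel to some $dt_k$ there, so $g(u+c)/g(u)$ is constant and $c$ is a period of $g$. Hence source $j$ contributes exactly $a_j$ to the residue sum at each of its two channels. Summing over $C$ gives

$$\sum_{j\in J}a_j=-|C|.$$

This contradicts $a_j>-1$ and $|J|\le|C|$.

(ii) Put a vertex of $\prod_{j\in J}I_j$ at the origin, with all $s_j>0$. The walls through it have the form $u_l=mu_i$. They form a connected graph with one cycle, possibly of length two. The product $\lambda$ of the slopes around the cycle differs from $1$, since the rows are independent.

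*Case 1: $0\in U_i$ for some $i\in C$.* The conjugacies extend every $h_l$, $l\in C$, analytically through $0$ with nonzero derivative. Normalize $h_l(0)=0$. Going around the cycle gives $h_l(\lambda u)=\tilde\lambda h_l(u)$. Differentiating at $0$ gives $\tilde\lambda=\lambda$, and then $\lambda=-1$ because $h_l$ is not affine. As $\tilde\lambda\neq1$, the wall outputs span $v_C$, so all channels of $C$ are mixed.

If all $I_j$, $j\in J$, are half-lines, the ranges of $u_C$ and $v_C$ are cones. Then $U_i=h_i(U_i)=\mathbb R$. If instead some $I_j=(0,b)$, consider the adjacent vertex. It also falls under Case 1, because Case 2 requires $\lambda>0$. For $l\in C$ with $A_{lj}\ne0$, the function $h_l'$ is analytic and nonzero on the closed segment from $0$ to $A_{lj}b$, and even about both ends. So it extends periodically to $\mathbb R$. Both alternatives contradict (i).

*Case 2: $0$ is an endpoint of every $U_i$, $i\in C$.* Choose signs so that $u_i>0$. Then $A_{ij}\geq0$ and $\lambda>0$, and we may take $\lambda<1$. Every wall has a mixed channel. For such a channel,

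$$h(\lambda u)=\tilde\lambda h(u)+c\qquad\text{for small }u>0. \tag{9}$$

If $h(0+)$ were finite, $h'(0+)$ would be finite and nonzero, by Lemma 5(ii) or, in rank zero, by (7). Then (9) would make $h$ affine. So $h(0+)$ is infinite, and we consider the rank.

- For infinite rank, Lemma 5(i) gives $h'\sim cu^{\gamma-1}$, and (9) turns this into an equality.
- For finite positive rank, Lemma 7(i) gives $h=c\log u+c'+o(1)$, and (9) removes the error term.
- In rank zero, $u$ is asymptotic to a multiple of a tail integral of $e^{\tilde\kappa v^2/2+bv}$. If $\tilde\kappa\ne0$, then $|h(\lambda^Nu)|$ grows like $\sqrt N$, which contradicts (9). So $h$ is again a logarithm.

By conjugacy, the $h_i$ on $C$ are all $\log u$ or all $u^\gamma$ with $\gamma<0$. Since $g_i/g_l$ is constant on walls, every wall passes through the origin. Hence $I_j=(0,\infty)$.

It remains to exclude the power. There $\tilde\lambda=\lambda^\gamma\ne1$, so the wall outputs $t_j$, $j\in J$, span $v_C$, and (2) holds for the marginal distribution of $u_C$. Replace $u_C$ by $ru_C$, subtract constants, and let $r\to0$. By Lemma 3,

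$$\sum_{j\in J}a_j\log s_j+(1-\gamma)\sum_{i\in C}\log u_i$$

is a sum of functions of single $t_j$. It changes by a constant under dilations, so it equals $\sum_j\tilde a_j\log|t_j|$ plus a constant. Approaching each wall gives $\tilde a_j=a_j$. Comparing degrees gives $\gamma\sum a_j=\sum a_j+(1-\gamma)|C|$. So $\sum a_j=-|C|$, which is impossible.

(iii) A source outside $J$ that has a finite endpoint does not touch $C$. If $u_i$, $i\in C$, involved only sources with finite endpoints, it would therefore lie in the span of $s_J$, and $C$ would be closed. ∎

**Proof of Theorem 10:** All channels are mixed, so all lemmas also apply with sources and outputs exchanged. Suppose that some channel is curved. By Lemma 9(i) and (iii), every component is closed for the sources or for the outputs. By Lemma 9(ii), it has $v_i=\log u_i$ or $v_i=e^{u_i}$, respectively. By symmetry, assume that the union $P$ of the components of the first kind is nonempty.

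Let $J_P$ be the set of sources with walls in $P$, and let $z$ denote the channels outside $P$. All other sources touching $P$ have support $\mathbb R$. Hence $\Omega$ is invariant under dilations of $u_P$.

Choose $k$ with $\sum_{i\in P}V_{ki}\ne0$, and scale this sum to $1$. Then

$$e^{t_k}=R(u_P)\,Z(z),$$

where $R$ is a monomial of total degree one with real exponents, and $\log Z$ is linear in the $v_l$, $l\notin P$. The output $t_k$ ranges over $\mathbb R$, so $\psi_k'$ is not constant.

The field $Y_k$ annihilates all wall outputs. It is therefore a multiple of $\sum u_i\partial_i$ on each component of $P$, zero on the other curved channels, and constant on the affine ones. So (3) becomes

$$\psi_k'(t_k)=\text{const}+\sum_{j\in J_P}b_js_j\varphi_j'(s_j)+\sum_{j\notin J_P}(Y_ks_j)\,\varphi_j'(s_j), \tag{10}$$

where each $Y_ks_j$ is an affine function of $u_P$. By Lemma 3 the right side is analytic at $u_P=0$. Expanding along rays gives $\psi_k'(t_k)=\sum_{m\ge0}c_m(RZ)^m$.

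*Suppose $Z$ is constant.* Fix the sources outside $J_P$. The right side of (10) is then a sum of functions of single sources, so $c_mR^m=\sum_jd_{jm}s_j^m$. If $c_m\neq0$, the monomial $R^m$ is thus a product of $m$ channels. Each channel in $P$ is a nonnegative combination of sources with at least two positive coefficients. For $m\ge2$ the product has cross terms, so $c_m=0$. Hence $c_1\ne0$ and $R=u_i$ for some $i$. Then $t_k$ is pure, a contradiction.

*Suppose $Z$ is not constant.* The fields $X_j$, $j\notin J_P$, span the directions in which $u_P$ is fixed. Choose such a $j$ with $X_jt_k\not\equiv0$. This function is affine in the $v_l$, $l\notin P$. Write $s_j=\ell(u_P)+\sigma(z)$ with $\ell$ and $\sigma$ linear and $\sigma\neq0$. Applying $X_j$ to (10) gives

$$(X_jt_k)\sum_{m\ge1}mc_m(RZ)^m=(Y_ks_j)\,\varphi_j''(\sigma+\ell). \tag{11}$$

The left side is not identically zero but vanishes at $u_P=0$. So $Y_ks_j$ is a nonzero linear form. The terms of degree one give

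$$c_1RZ\,X_jt_k=(Y_ks_j)\,\varphi_j''(\sigma).$$

Thus $R=u_i$ for some $i$, $Y_ks_j\propto u_i$, and $W_{ji}\ne0$. Divide (11) by this identity and compare the coefficients of $u_i$ and $u_i^2$. With $\chi=\varphi_j'''/\varphi_j''$ and constants $d,d'$, we obtain

$$\chi(\sigma)=d\,Z,\qquad\chi'(\sigma)+\chi(\sigma)^2=d'Z^2.$$

If $d=0$, then $\varphi_j''$ is constant, and so is $Z\,X_jt_k$. This is impossible for a nonconstant exponential times a nonzero affine function. If $d\ne0$, then $\chi'/\chi^2$ is constant. So $1/Z=d/\chi(\sigma)$ is a nonconstant affine function of $z$, although it is entire and has no zeros. This contradiction completes the proof. ∎

**Proof of Theorem 12:** Section 4 shows that I–IV are not separable. Conversely, assume that at most one source is Gaussian.

Then no channel $u_i$ is independent of the others. If each of its sources occurred in another channel, independence would make all of them Gaussian by Darmois–Skitovich. If one of them occurred in no other channel, the other channels would determine all remaining sources, at least one of which occurs in $u_i$.

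So the lemmas apply. A solution with affine $h$ recovers the sources by linear ICA. It remains to show that a curved channel forces II, III or IV.

(i) There are no walls. So every source, and every non-pure output, that touches a curved channel has support $\mathbb R$. For a curved mixed channel, $h_i$ would map $\mathbb R$ onto $\mathbb R$, contradicting Lemma 8. Hence all mixed channels are affine.

Let $i$ be curved, and let $t_k$ be a non-pure output touching it. The field $Y_k$ involves only mixed channels, so the $c_j=Y_ks_j$ are constants. Equation (3) becomes

$$F(t_k)=\sum_jc_j\varphi_j'(s_j),\qquad F=\psi_k'. \tag{12}$$

Applying $Y_k$ shows that $F'(t_k)$ is also a sum of functions of single sources. Since $t_k$ is not shared, $(X_jt_k)(X_mt_k)\not\equiv0$ for some $j\ne m$. Applying $X_jX_m$ to $F(t_k)$ and $F'(t_k)$ gives $F''^2=F'F'''$. Hence $F'=Ce^{\omega t}$, and $C\ne0$ by integrability.

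If $\omega=0$, then $X_jX_mt_k=\sum_lV_{kl}A_{lj}A_{lm}h_l''(u_l)=0$ for all $j\neq m$. Choosing $A_{ij}A_{im}\ne0$ makes $h_i''$ constant. As $h_i$ is monotone on $\mathbb R$, it would be affine. So $\omega\neq0$.

Let $S=\{j:c_j\ne0\}$. For $j\in S$, the source $s_j$ moves linearly with $t_k$, so $I_j=\mathbb R$. Applying $Y_k-\omega$ to (12) shows that $c_j\varphi_j''-\omega\varphi_j'$ is constant. By integrability, $G_j=\theta_je^{\omega_js_j}$ is a gamma variable with unit scale, where $\omega_j=\omega/c_j$ and $\theta_j>0$. Substituting in (12) gives

$$\prod_le^{\omega V_{kl}h_l(u_l)}=e^{\omega t_k}=\text{const}\cdot\sum_{j\in S}G_j.$$

Each factor on the left is therefore an exponential sum. The set $\{\omega_jw_j:j\in S\}$ is the Cartesian product of their sets of exponents, and factor $i$ has at least two exponents. Linearly independent vectors include neither three collinear points nor the four corners of a rectangle. So $S=\{j,m\}$ and $u_i=c\log(G_j/G_m)+\text{const}$.

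Row $i$ of $A$ determines $\{j,m\}$, and $t_k$ is a function of $G_j+G_m$. Hence $t_k$ is the only non-pure output touching $i$. By (2), $L_i=\sum_rW_{ri}\varphi_r'(s_r)$ then depends only on $s_j$ and $s_m$. A source with support $\mathbb R$ cannot have constant $\varphi_r'$, so $W_{ri}=0$ for $r\notin S$. Finally, with $p=A_{ij}W_{ji}$,

$$h_i'\propto\frac{pG_j+(p-1)G_m}{G_j+G_m}.$$

This has no zero only if $p\notin(0,1)$. We are in Situation II.

(ii) By (i), we may assume that some source has a finite endpoint. Both channels are then curved and form one component.

If both sources have endpoints, the component is closed, and Lemma 9(ii) applies. The argument following (10), with $Z$ constant, gives $s_j\varphi_j'(s_j)=a_j+c_1A_{ij}s_j$ for some $i$ and $j=1,2$. All entries of the normalized $A$ are positive, so this is Situation III.

Otherwise, say $I_2=\mathbb R$. By Theorem 10 one channel is exposed. Say it is the first, so that the second is mixed. Normalize $s_1=u_2-u_1\in(0,b)$, with $h_1=h_2=h$ increasing on $\mathbb R$, $t_1=v_2-v_1$ and $t_2=v_1$. Lemma 8 gives $h(\mathbb R)\ne\mathbb R$. Then $b=\infty$, since a second wall would make $h'$ periodic. As $t$ ranges over a box, we may take $h(\mathbb R)=(0,\infty)$.

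By (2), as $u_1\to-\infty$, the function $L_2$ tends to

$$\Lambda(u_2)=\frac{d}{du_2}\big[\psi_1(h(u_2))+\log h'(u_2)\big].$$

The mixed second difference of $L_2$ along the two columns of $A$ vanishes. In the limit, all second differences of $\Lambda$ vanish, so $\Lambda$ is affine. But $\Lambda$ is the derivative of the log-density of $h^{-1}(t_1)$, which is therefore Gaussian. By Lemma 3 its distribution function is comparable to $h(u)^{a_1+1}$ as $u\to-\infty$. So $h$ decays faster than every exponential.

The second channel cannot have finite positive rank, because a nonconstant exponential polynomial cannot converge that fast. It cannot have infinite rank either, because $\xi(u)=\tilde\xi(h(u))$ is periodic or one of the maps (8). So $L_{12}=0$. Both $\varphi_j''$ are then constant, and integrability makes both negative. The equation $L_{12}=0$ says that the untruncated Gaussians give uncorrelated channels. This is Situation IV. ∎
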